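# Matrix Rounding and Modular Orientations in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a nearly linear time algorithm that rounds a nonnegative matrix down to one with integral row and column sums. For every fixed $\epsilon>0$, the total loss on an $s\times t$ matrix is at most $(1+\epsilon)(s+t-1)$, which is optimal up to the factor $1+\epsilon$. Anari, Charikar, Shiragur and Sidford introduced this problem in order to approximate profile maximum likelihood. They achieved loss $O(s+t)$ in polynomial time by making the weak 3-flow theorem constructive. We bring the underlying graph problems to nearly linear time as well. In particular, we find a nowhere-zero 3-flow in any 6-edge-connected graph and, for every fixed $p$, a modulo $(2p+1)$-orientation of any $(4p+2)$-edge-connected graph. For $p\ge5$ this is the least connectivity that guarantees a solution. The algorithms run a local search on electrical flows, inside subgraphs whose leverage scores can be made small using conductances from a bounded range.

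## 1 Introduction

We study *rounding under modular constraints*: choose a value from a short interval on each edge of a graph so that the net outflow at every vertex has a prescribed residue. This problem includes nowhere-zero flows, orientations and bipartite factors with prescribed degrees modulo $k$, and homomorphisms from planar graphs to odd cycles. It also includes the matrix rounding problem that [ACSS20] solved to obtain instance based approximations to profile maximum likelihood (PML).

The existence of solutions is now well understood. Thomassen [Tho12] proved that high edge-connectivity suffices, and [LTWZ13] lowered the requirement to $3k-3$ for odd modulus $k$. Recently, Jafari [Jaf26] showed that $k$ edge-disjoint spanning trees suffice; see also [Nas26]. Hence every $(4p+2)$-edge-connected graph has a *modulo $(2p+1)$-orientation*, one in which indegree and outdegree agree modulo $2p+1$ at each vertex. By [HLWZ18] this connectivity is optimal for $p\geq5$.

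Much less is known about finding solutions quickly. The algorithm of [ACSS20] follows the induction of [LTWZ13] and repeatedly enumerates near-minimum cuts. Its running time is a large polynomial, and later work on PML [CJSS22] avoided it by using the special structure of that objective. We know of no earlier nearly linear time algorithm for nowhere-zero 3-flows in general graphs of any constant edge-connectivity.

In this paper we solve these problems in nearly linear time. For matrix rounding and for arbitrary residues, our guarantees are within a factor $1+\epsilon$ of the existence theorems. For modulo $(2p+1)$-orientations we reach connectivity $4p+2$ exactly.

**Notation and basic definitions:** A graph $G=(V,E)$ has $n$ vertices and $m$ edges. Parallel edges are allowed and loops are discarded. Each edge $e=(u,v)$ has a reference direction, and $\chi_e=\mathbf 1_u-\mathbf 1_v$. For $f\in\mathbb R^E$, the vector of net outflows is $\partial f=\sum_e f_e\chi_e$. For a vector $b$ we write $b(S)=\sum_{v\in S}b_v$.

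Given *widths* $w\in\mathbb R_{>0}^E$ and $b\in\mathbb R^V$, a *$b$-flow* is a vector $f$ such that
$$|f_e|\le w_e/2\ \text{ for all } e\in E,\qquad \partial f\in b+\mathbb Z^V .$$

The *strength* of $(G,w)$ is the minimum, over partitions $\mathcal P$ of $V$ into at least two parts, of the total width between parts divided by $|\mathcal P|-1$. By the theorem of Tutte and Nash-Williams [NW61], the strength is at least $\sigma$ exactly when some distribution on spanning trees uses each edge $e$ with probability at most $w_e/\sigma$. With unit widths, a $c$-edge-connected graph has strength at least $c/2$.

For conductances $x\in\mathbb R^E_{\ge0}$, let $L_x=\sum_e x_e\chi_e\chi_e^\top$. If $x_e>0$, the *effective resistance* of $e$ is $R_x(e)=\chi_e^\top L_x^+\chi_e$, and its *leverage score* is $x_eR_x(e)$.

Throughout, $0<\epsilon\le1$. The notation $\widetilde O(\cdot)$ hides a fixed power of the logarithm of the input size, and $\widetilde O_\epsilon(\cdot)$ also hides a factor $2^{O(1/\epsilon)}$. Running times count arithmetic operations. Our algorithms are randomized and succeed with high probability.

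**Paper organization:** Section 2 states the results. Section 3 proves the structural lemma on conductances. Section 4 gives the main algorithm, and Section 5 derives the applications. Appendix A analyzes two data structures.

## 2 Results

**Flows modulo one:** Our main result is the following.

**Theorem 2.1.** *Given $(G,w)$ of strength at least $1+\epsilon$ and $b\in\mathbb R^V$ with $b(V)\in\mathbb Z$, a $b$-flow can be computed in time $\widetilde O_\epsilon(m)$.*

A single edge shows that strength below $1$ does not suffice.

**Matrix rounding:** The next theorem improves both the loss and the running time of [ACSS20, Theorem 4.4].

**Theorem 2.2.** *Let $A\neq0$ be a nonnegative matrix with $m$ nonzero entries, $s$ nonzero rows and $t$ nonzero columns. In time $\widetilde O_\epsilon(m)$ we can compute a matrix $0\le B\le A$ with integral row and column sums such that*
$$\sum_{i,j}(A_{ij}-B_{ij})\le(1+\epsilon)(s+t-1).$$

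To see that $s+t-1$ is optimal, place entries slightly below $1$ on a spanning tree of $K_{s,t}$. Removing leaves one at a time shows that $B=0$ is forced.

In the PML algorithm of [ACSS20], a profile with $k$ distinct frequencies leads to a $(k+1)\times(k+1)$ matrix. Its rounding step now takes $\widetilde O(k^2)$ time.

**Orientations and factors:** We next prescribe degrees modulo $k$.

**Theorem 2.3.** *Let $k\ge2$ be an integer, and let $G$ with unit widths have strength at least $(1+\epsilon)k$. Given $\alpha\in\mathbb Z^V$, the following can be computed in time $\widetilde O_\epsilon(m)$.*

1. *An orientation with outdegrees congruent to $\alpha$ modulo $k$, provided $\alpha(V)\equiv m \pmod k$.*
2. *A subgraph with degrees congruent to $\alpha$ modulo $k$, provided $G$ is bipartite and the sums of $\alpha$ over its two sides agree modulo $k$.*

Taking $\epsilon=1/8$ covers the $(3k-3)$-edge-connected graphs of [ACSS20, Lemma 4.8] for all $k\ge4$, with no dependence on $k$ in the running time. For fixed $k$, connectivity $2k+1$ is enough.

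**Nowhere-zero flows:** For modulo $(2p+1)$-orientations no extra connectivity is needed.

**Theorem 2.4.** *A modulo $(2p+1)$-orientation of a $(4p+2)$-edge-connected graph can be computed in time $2^{O(p)}\cdot\widetilde O(m)$. So can a circulation with all values in $\{\pm p,\pm(p+1)\}$. In particular, a nowhere-zero 3-flow of a 6-edge-connected graph can be computed in time $\widetilde O(m)$.*

By planar duality, the same time bound holds for mapping a planar graph of girth at least $4p+2$ to the cycle $C_{2p+1}$.

We have not optimized the logarithmic factors, which are large. We do not obtain polynomial dependence on $1/\epsilon$.

### 2.1 Related work

Our contribution is algorithmic, and we do not claim the existence statements as new. Orientations from $k$ spanning trees are due to [Jaf26], and [ABD26] proves a closely related covering theorem for lattice zonotopes. The existence of a rounding with loss at most $s+t-1$ follows from [PWW20, Lemma 1], whose proof uses Olson's nonconstructive zero-sum theorem.

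We borrow several techniques. Reweighting a graph to prescribe its leverage scores is the maximum entropy method of [AGMOS10]. The push operation and the sweep over its level sets come from [ACL06]. We use the expander decomposition of [SW19], and our pruning certificate is modelled on theirs. Decompositions that are maintained under deletions by removing only sparse cuts appear in [HKPW23, SP24]; we include a short proof of the version we need. Contracting subgraphs that realize all residues, and splitting off vertices of even degree, are standard in the theory of nowhere-zero flows.

### 2.2 Overview of techniques

Suppose that conductances $x$ give each edge a leverage score of at most $w_e$. Among the vectors $\beta\in b+\mathbb Z^V$ with sum zero, take one that minimizes the energy $\beta^\top L_x^+\beta$. Comparing $\beta$ with $\beta\pm\chi_e$ gives
$$|\chi_e^\top L_x^+\beta|\le R_x(e)/2 .$$
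So the electrical flow with demand $\beta$ is a $b$-flow. This short argument, for which we claim no novelty, uses only local optimality. There are two obstacles to making it fast.

The first is that the conductances may span a huge range, so the energy gives no useful bound on the number of local moves. We show that a graph of total width $(1+\epsilon)(n-1)$ has a *subgraph* for which a range of $2^{O(1/\epsilon)}$ suffices. A greedy peeling process finds a large subgraph of this kind. We contract its components and repeat. Contraction does not reduce strength, so the same slack $\epsilon$ is available in every round.

The second is that each peeling step or local move changes the electrical flow everywhere, and one step can trigger a long chain of others. We connect every vertex weakly to ground, which makes these changes local. We also keep the components expanding during the peeling. The small current that leaks to ground can then be rerouted inside them.

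## 3 Conductances of Bounded Range

Here we prove the structural fact behind the algorithm. The bound $\Gamma$ depends on neither $n$ nor $q$.

**Lemma 3.1.** *Let $0<\delta\le1$, $q\geq1$ and $\Gamma=\lceil e^{4/\delta}/\delta\rceil$. If a graph on $n\ge2$ vertices has at least $(1+\delta)q(n-1)$ edges, then there is a nonzero $x^*\in\{0,1,\dots,\Gamma\}^E$ such that*
$$q\,x^*_eR_{x^*}(e)\le1+\delta\qquad\text{whenever }x_e^*>0 .$$

*Proof.* For a vertex set $C$, let $T_C(g)=\sum_T\prod_{e\in T}g_e$, summed over the spanning trees of the graph induced on $C$. Say that $g$ *packs on* $C$ if some distribution on these trees has edge marginals at most $g$. Every $g$ packs on a singleton, where $T_C=1$. In any graph,
$$g\text{ packs on }C\quad\Longrightarrow\quad T_C(g)\ge1. \tag{1}$$

To see (1), delete one vertex coordinate. The zonotope $\sum_e[0,g_e]\chi_e\subset\mathbb R^{|C|-1}$ has volume $T_C(g)$, because spanning trees have determinant $\pm1$ and other sets of $|C|-1$ edges have determinant $0$. It contains a Minkowski convex combination of the parallelepipeds $\sum_{e\in T}[0,1]\chi_e$, each of volume one. The Brunn–Minkowski inequality gives (1).

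Let $U=e^{4/\delta}$. Consider pairs $(\mathcal P,y)$, where $\mathcal P$ is a partition of $V$, the vector $y\in[0,U]^E$ vanishes between parts, and $y/q$ packs on every part. With $\log_+y=\log\max(1,y)$, define
$$\Psi(\mathcal P,y)=\frac1q\sum_e\log_+y_e-\sum_{C\in\mathcal P}\Big(\log T_C(y/q)+2(|C|-1)\Big).$$
For each $\mathcal P$ the feasible vectors form a compact set, on which $\Psi$ is continuous by (1). Hence a maximizer exists.

*The maximum is positive.* Choose $S$ with $|S|\ge2$ that maximizes $\rho=|E[S]|/(q(|S|-1))$. Then $\rho\ge1+\delta$. By maximality, a partition of $S$ into $j$ classes has at most $\rho q(|S|-j)$ edges inside classes, and so at least $\rho q(j-1)$ between them. Thus the constant vector $1/q$ packs on $S$.

Take $S$ as the only nonsingleton part, with $y=U$ on $E[S]$. The matrix-tree theorem and the AM–GM inequality for eigenvalues give $T_S(y/q)\le(2\rho U)^{|S|-1}$. Therefore
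$$\frac{\Psi}{|S|-1}\ge(\rho-1)\frac4\delta-\log\rho-\log2-2\ge(\rho-1)\Big(\frac4\delta-1\Big)-2.7>0 .$$
In particular, a maximizer $(\mathcal P,y)$ has $y\ne0$. Put $g=y/q$.

*Every nonsingleton part has strength greater than one under $g$.* Suppose not. Then some part $C$ has a partition $\mathcal Q$ into $j\ge2$ classes whose crossing edges have total $g$-weight exactly $j-1$. Every spanning tree has at least $j-1$ crossing edges, so each tree in the packing has exactly $j-1$. It follows that $g$ packs on every class and on the contracted graph $C/\mathcal Q$. By (1),
$$T_C(g)\ge T_{C/\mathcal Q}(g)\prod_{C'\in\mathcal Q}T_{C'}(g)\ge\prod_{C'\in\mathcal Q}T_{C'}(g).$$

Replace $C$ by the classes of $\mathcal Q$ and set $y=0$ on the crossing edges. The first term of $\Psi$ loses at most $j-1$, since $\log_+y\le y$. The tree terms lose nothing, and the last term gains $2(j-1)$. This contradicts maximality.

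*Conclusion.* Any positive coordinate of $y$ can therefore be decreased slightly without losing feasibility. By Kirchhoff's formula, the derivative of $\log T_C(y/q)$ with respect to $\log y_e$ is $y_eR_y(e)>0$. If $0<y_e\le1$, decreasing $y_e$ would increase $\Psi$. So every positive $y_e$ exceeds $1$, and optimality gives $y_eR_y(e)\le1/q$.

Finally set $x^*=\lceil y/\delta\rceil$. Then $y/\delta\le x^*\le(1+\delta)y/\delta$. Leverage scores are invariant under scaling, and resistances do not increase when conductances increase. The lemma follows. ∎

## 4 Algorithm and Proof of Theorem 2.1

We first state the guarantee for a single round, which needs no connectivity assumption.

**Theorem 4.1.** *Let $n\ge2$, and let $w\in(0,2]^E$ have total width $W\ge(1+\epsilon)(n-1)$. In time $\widetilde O_\epsilon(m)$ we can compute a partition $\mathcal P$ of $V$ with the following properties.*

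1. *The edges inside parts have total width at least $\epsilon W/4$.*
2. *Given any $b$ with $b(X)\in\mathbb Z$ for all $X\in\mathcal P$, we can compute in time $\widetilde O_\epsilon(m)$ a $b$-flow that vanishes on the edges between parts.*

*Proof of Theorem 4.1 $\Rightarrow$ Theorem 2.1.* Replace $w_e$ by $\min(w_e,2)$. By the spanning tree characterization, the strength remains at least $1+\epsilon$.

If $n=1$ there is nothing to do. Otherwise compute $\mathcal P$ and contract its parts, which does not decrease the strength. Recursively find a flow $f'$ in the contracted graph for the demands $b(X)$. Then $b-\partial f'$ has an integral sum on each part. Property 2 gives a $(b-\partial f')$-flow $f''$ inside the parts. The two flows have disjoint supports, so $f'+f''$ is a $b$-flow.

The total width starts at no more than $2m$, shrinks by a factor $1-\epsilon/4$ in each round, and exceeds $1$ while $n\ge2$. So there are $O(\epsilon^{-1}\log 2m)$ rounds. ∎

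The rest of this section proves Theorem 4.1.

**Discretization:** Set
$$\delta=1/\lceil50/\epsilon\rceil,\qquad \Gamma=\lceil e^{4/\delta}/\delta\rceil,\qquad q=\lceil m/(\delta W)\rceil .$$
Form a graph $H$ by replacing each edge $e$ with $\lfloor qw_e/(1+8\delta)\rfloor$ parallel copies. Fix $d_v=\deg_H(v)+q$, and let $D=\operatorname{diag}(d)$ and $N=d(V)$. Since $m\le\delta qW$, $n\le2W$ and $W\le2m$,
$$|E(H)|\ge(1-9\delta)qW,\qquad N\le4qW=O(m/\delta). \tag{2}$$

The edges of $H$ carry conductances $x_e\in\{0,\dots,\Gamma\}$, which only decrease. An edge is *live* if $x_e>0$, and *killing* it sets $x_e=0$. The vector $d$ never changes.

### 4.1 Local tools

For $0<\mu\le1$, let $K=L_x+\mu D$. This matrix is strictly diagonally dominant with nonpositive off-diagonal entries, and $K\mathbf 1=\mu d$. Hence
$$K^{-1}\ge0\ \text{ entrywise},\qquad K^{-1}d=\mathbf 1/\mu,\qquad (K^{-1})_{uv}\le\frac1{\mu d_v}\le\frac1{\mu q}. \tag{3}$$

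Fix a tolerance $\tau>0$, and consider a potential $h\in\mathbb R^V$ and a residual $r\in\mathbb R^V$. A *push* at $v$ is allowed when $|r_v|>\tau d_v$. With $\sigma=\operatorname{sign}(r_v)\,\tau/(2\Gamma)$, it performs
$$h\gets h+\sigma\mathbf 1_v,\qquad r\gets r-\sigma K\mathbf 1_v .$$
A push takes $O(d_v)$ time and preserves $r+Kh$. To *settle* means to push until no push is allowed.

**Lemma 4.2 (Push).** *Let $I$ be the initial value of $\|r\|_1$ plus the total $\ell_1$ size of all changes made to $r$ other than by pushes. The sum of $d_v$ over all pushes is at most $2\Gamma I/(\mu\tau)$, even if $x$ changes between pushes. If $r=\beta-Kh$ is settled, then $\|h-K^{-1}\beta\|_\infty\le\tau/\mu$.*

*Proof.* Since $K_{vv}\le2\Gamma d_v$, a push reduces $|r_v|$ by $|\sigma|K_{vv}$ without changing the sign of $r_v$. It changes the other coordinates by a total of $|\sigma|(K_{vv}-\mu d_v)$. So $\|r\|_1$ falls by at least $\mu\tau d_v/(2\Gamma)$. The last claim follows from (3) and $|r|\le\tau d$. ∎

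Call a vertex set $X$ a *$\phi$-expander* if every $S\subset X$ with $d(S)\le d(X)/2$ is joined to $X\setminus S$ by at least $\phi\,d(S)$ live edges.

**Lemma 4.3 (Clusters).** *For some $\phi_0$ with $1/\phi_0=\widetilde O_\epsilon(1)$, there is a data structure that maintains a partition of $V$ into clusters while edges of $H$ are killed adaptively. It may kill additional edges, at most $\delta N/4$ in total. After initialization and after each update, every cluster is a $\phi_0$-expander and no live edge joins two clusters. The total time is $\widetilde O_\epsilon(N)$.*

Inside a cluster, the $d$-weight of a ball grows by a factor $1+\phi_0$ per step until it exceeds half the weight of the cluster. So every cluster has diameter at most $\Lambda=2\lceil\log_{1+\phi_0}N\rceil$ in the live graph. We now fix
$$\mu=\frac{\delta\phi_0}{2\Lambda+4},\qquad \tau=\frac{\delta\mu^3}{8\Gamma^2},\qquad R(e)=\chi_e^\top K^{-1}\chi_e .$$
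Both $1/\mu$ and $1/\tau$ are $\widetilde O_\epsilon(1)$.

**Lemma 4.4 (Resistances).** *While the integer conductances decrease, we can deterministically maintain explicit estimates $\widetilde R(e)$ for all edges such that $|\widetilde R(e)-R(e)|\le\delta/(\Gamma q)$. The total time is $\widetilde O_\epsilon(N)$.*

Lemmas 4.3 and 4.4 are proved in Appendix A.

### 4.2 Finding the partition

> **Algorithm 1** $\mathrm{Decompose}(H)$
>
> 1. Set $x_e=\Gamma$ for all $e$, and initialize the structures of Lemmas 4.3 and 4.4.
> 2. While some live edge has $q\,x_e\widetilde R(e)>1+2\delta$, decrease $x_e$ by one and update both structures.
> 3. Return $x$ and the partition $\mathcal P$ into clusters.

**Lemma 4.5.** *Algorithm 1 runs in time $\widetilde O_\epsilon(N)$. When it stops, at least $\epsilon qW/4$ edges are live, and each of them satisfies $q\,x_eR(e)\le1+3\delta$.*

*Proof.* There are at most $\Gamma|E(H)|$ conductance changes, and an edge needs retesting only when its conductance or its estimate changes. This gives the running time. The bound on $R(e)$ follows from the stopping rule and Lemma 4.4.

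Let $Y$ be the set of edges that reach zero through a decrement in Step 2. These edges are never killed by the cluster structure. We claim that $|Y|<(1+\delta)q(n-1)$.

Otherwise, Lemma 3.1 gives a nonzero $x^*$ supported on $Y$. Initially $x\ge x^*$, and at the end this fails. The first failure is a decrement of an edge $e\in Y$ at a moment when $x\ge x^*$ and $x_e=x^*_e>0$. At that moment $K\succeq L_{x^*}$, so $R(e)\le R_{x^*}(e)$. Hence
$$q\,x_e\widetilde R(e)\le q\,x_e^*R_{x^*}(e)+\delta\le1+2\delta ,$$
and the algorithm would not have decremented $e$. This proves the claim.

By (2), the cluster structure kills at most $\delta qW$ edges. The number of live edges is therefore at least
$$qW\Big(1-10\delta-\frac{1+\delta}{1+\epsilon}\Big)\ge qW\Big(\frac\epsilon2-11\delta\Big)\ge\frac{\epsilon qW}4 .\qquad∎$$

### 4.3 Routing inside the parts

Now fix the output of Algorithm 1, and let $b$ have an integral sum on every cluster.

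> **Algorithm 2** $\mathrm{Route}(b)$
>
> 1. Choose $\beta\in qb+q\mathbb Z^V$ with $\|\beta\|_\infty\le q$ and $\beta(X)=0$ for every cluster $X$.
> 2. Start from $h=0$, maintain $r=\beta-Kh$, and settle.
> 3. While some edge has $x_e|\chi_e^\top h|>\frac12+3\delta$, replace $\beta$ by $\beta-q\operatorname{sign}(\chi_e^\top h)\,\chi_e$ and settle.
> 4. Put $f^{(1)}_e=x_e\chi_e^\top h$. Route $\ell=\beta-\partial f^{(1)}$ on the live edges by a flow $f^{(2)}$ whose $\ell_\infty$ norm is at most twice the minimum.
> 5. Return $f^{(1)}+f^{(2)}$.

For Step 1, reduce each coordinate of $qb$ into $[0,q)$. The sum over a cluster $X$ is then $jq$ for an integer $0\le j<|X|$, and we subtract $q$ at $j$ of its vertices.

For Step 4 we use the theorem of [Pen16]: a demand in an undirected graph can be routed with congestion at most twice the optimum in nearly linear time.

**Lemma 4.6.** *Algorithm 2 runs in time $\widetilde O_\epsilon(N)$. Its output $f$ is supported on live edges and satisfies $\|f\|_\infty\le\frac12+4\delta$ and $\partial f\in qb+q\mathbb Z^V$.*

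*Proof.* Step 3 preserves $\beta$ modulo $q$. It also preserves $\beta(X)=0$, since live edges lie inside clusters.

Let $\pi=K^{-1}\beta$ and $\mathcal E=\beta^\top K^{-1}\beta\ge0$. Initially
$$\mathcal E\le\sum_v\frac{\beta_v^2}{\mu d_v}\le \frac{nq}\mu .$$
After settling, Lemma 4.2 gives $\|h-\pi\|_\infty\le\tau/\mu\le\delta/(2\Gamma)$. So when Step 3 selects $e$, the numbers $\chi_e^\top\pi$ and $\chi_e^\top h$ have the same sign, and $x_e|\chi_e^\top\pi|>\frac12+2\delta$. By Lemma 4.5, the move changes $\mathcal E$ by
$$-2q|\chi_e^\top\pi|+q^2R(e)<\frac q{x_e}\big(-(1+4\delta)+(1+3\delta)\big)\le-\frac{q\delta}\Gamma .$$

Hence there are at most $n\Gamma/(\mu\delta)$ moves. Each changes $r$ by $2q$ in $\ell_1$ norm, and $nq\le N$. By Lemma 4.2, all pushes together cost $\widetilde O_\epsilon(N)$. This also pays for maintaining the list of eligible edges, since a push at $v$ affects the test only on edges incident to $v$.

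When the loop ends, $\|f^{(1)}\|_\infty\le\frac12+3\delta$. In particular, $h$ changes by at most $1$ along each live edge. Summing $K\pi=\beta$ over a cluster $X$ gives $\sum_{v\in X}d_v\pi_v=0$, so $\min_X\pi\le0\le\max_X\pi$. Together with $\|h-\pi\|_\infty\le1$ and the diameter bound, this yields $\|h\|_\infty\le\Lambda+1$.

Since $\ell=\beta-L_xh=\mu Dh+r$, we obtain
$$|\ell_v|\le\mu(\Lambda+2)d_v=\tfrac\delta2\phi_0d_v,\qquad \ell(X)=0\ \text{ for every cluster }X .$$
Each cluster is a $\phi_0$-expander, so the demand across any of its cuts is at most $\delta/2$ times the number of live edges in the cut. By the max-flow min-cut theorem, $\ell$ can be routed with congestion $\delta/2$. Thus $\|f^{(2)}\|_\infty\le\delta$ and $\partial f=\beta$. ∎

*Proof of Theorem 4.1.* Run Algorithm 1. An edge $e$ of $G$ has at most $qw_e$ copies, and it lies inside a part if any copy is live. So Lemma 4.5 gives property 1.

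For property 2, run Algorithm 2, add the flows on the copies of each edge, and divide by $q$. The net outflows then lie in $b+\mathbb Z^V$. The flow on $e$ has absolute value at most
$$\frac1q\cdot\frac{qw_e}{1+8\delta}\cdot\Big(\frac12+4\delta\Big)=\frac{w_e}2 .$$
The running times follow from (2). ∎

## 5 Algorithms and Proofs of Theorems 2.2–2.4

### 5.1 Matrix rounding

*Proof of Theorem 2.2.* View the nonzero entries as edges directed from rows to columns, and let $n=s+t$. A matrix $Z$ has integral row and column sums exactly when $\partial Z$ is integral.

Start with $B=\lfloor A\rfloor$, and write $C=A-B$ throughout. Let $\eta=\epsilon/4$. While $\|C\|_1>(1+\epsilon)(n-1)$, perform the following step.

Give the positive entries of $C$ the widths $w=(1-\eta)C$. Their total is at least $(1+\epsilon/2)(n-1)$, so Theorem 4.1 applies with parameter $\epsilon/2$. Let $E'$ be the set of edges inside parts. Define $M_e=(1+\eta)C_e/2$ on $E'$ and $M_e=0$ elsewhere.

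The vector $b=-\partial M$ sums to zero on each part, so we can compute a $b$-flow $f$ supported on $E'$. The matrix $Z=M+f$ has integral row and column sums, vanishes outside $E'$, and satisfies $\eta C_e\le Z_e\le C_e$ on $E'$. Add $Z$ to $B$.

By property 1, $\|Z\|_1\ge\eta\cdot\frac\epsilon8\|C\|_1=\frac{\epsilon^2}{32}\|C\|_1$. Initially $\|C\|_1<m$, so the loop ends after $O(\epsilon^{-2}\log 2m)$ steps. ∎

### 5.2 Orientations and factors

We use flow rounding [KP15]: given $z'\in[0,1]^E$ with $\partial z'$ integral, one can find $z\in\{0,1\}^E$ with $\partial z=\partial z'$ in time $\widetilde O(m)$.

**Lemma 5.1.** *Give all edges width $1/k$. Let $E'\subseteq E$, $a\in\mathbb Z^V$ and $b=(a-\frac12\partial\mathbf 1_{E'})/k$. From a $b$-flow $f$ supported on $E'$, we can compute in time $\widetilde O(m)$ a vector $z\in\{0,1\}^{E'}$ with $\partial z\equiv a\pmod k$.*

*Proof.* The vector $z'=\frac12\mathbf 1_{E'}+kf$ lies in $[0,1]^{E'}$, and $\partial z'\in a+k\mathbb Z^V$. Apply flow rounding. ∎

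*Proof of Theorem 2.3.* By Theorem 2.1 and Lemma 5.1 with $E'=E$, we can find $z\in\{0,1\}^E$ with $\partial z\equiv a\pmod k$ whenever $a(V)\equiv0\pmod k$.

For part 1, let $i_v$ be the indegree of $v$ in the reference orientation, and take $a=\alpha-i$. Reversing the edges with $z_e=0$ produces outdegrees $i+\partial z\equiv\alpha$.

For part 2, direct all edges from left to right. Take $a=\alpha$ on the left and $a=-\alpha$ on the right, and keep the edges with $z_e=1$. ∎

### 5.3 Connectivity $4p+2$

Here parity supplies the slack that Theorem 4.1 needs. *Splitting off* a vertex of even degree means pairing its edges, replacing each pair by a single edge between the far endpoints, and deleting the vertex.

We use the following result of [BHKP08]. Let $G$ be $c$-edge-connected with $c\ge2$, and let $S$ be a set of even-degree vertices with $|V\setminus S|\ge2$. Then all vertices of $S$ can be split off in time $\widetilde O(m+nc^2)$ so that the graph on $V\setminus S$ is $c$-edge-connected.

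*Proof of Theorem 2.4.* Put $k=2p+1$, so that $G$ is $2k$-edge-connected. If all degrees are even, return an Eulerian orientation.

Otherwise there are at least two vertices of odd degree. Split off all vertices of even degree, preserving $2k$-edge-connectivity, and call the result $G'$. Each edge of $G'$, and each discarded loop, represents a trail of $G$. Orienting these trails consistently turns a modulo $k$-orientation of $G'$ into one of $G$.

Every degree in $G'$ is odd and at least $2k$, hence at least $2k+1$. With widths $1/k$, the total width is therefore at least $(1+\frac1{2k})|V(G')|$. Apply Theorem 4.1 with $\epsilon=1/(2k)$ and contract the parts. The result is a single vertex or a $2k$-edge-connected graph, and we orient it recursively.

Let $o_v$ be the net outflow at $v\in V(G')$ along the edges oriented so far. Then $o(X)\equiv0\pmod k$ for every part $X$. Let $E'$ be the set of edges inside parts, and put
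$$a=(p+1)(\partial\mathbf 1_{E'}-o).$$
Then $a(X)\equiv0\pmod k$ on each part. Property 2 and Lemma 5.1 give $z\in\{0,1\}^{E'}$ with $\partial z\equiv a$. Reverse the edges of $E'$ with $z_e=0$. Since $2(p+1)\equiv1$, the net outflow becomes
$$o+2\partial z-\partial\mathbf 1_{E'}\equiv0\pmod k .$$

Splitting off never increases the number of edges, and each contraction removes at least a $1/(8k)$ fraction of them. So there are $O(k\log m)$ rounds, each taking time $2^{O(k)}\widetilde O(m)$.

Finally, use the orientation found as the reference orientation. The constant vector $p/k$ has integral net outflows, so it can be rounded to some $z\in\{0,1\}^E$ with the same net outflows. Then $p\mathbf 1-kz$ is a circulation with values in $\{p,-p-1\}$. ∎

## A Remaining Proofs from Section 4

### A.1 Proof of Lemma 4.3

Call a split of a vertex set into two sides *$\psi$-sparse* if it cuts at most $\psi\,d(S)$ live edges, where $S$ is the side of smaller $d$-weight. We use the following static algorithm, with self-loops added to make the degrees equal to $d$.

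**Lemma A.1 ([SW19]).** *There is $\lambda=\widetilde O(1)$ such that, given $0<\phi<1$, a set $X$ can be partitioned into $\phi$-expanders by a sequence of $\lambda\phi$-sparse splits. The algorithm succeeds with high probability and takes time $\widetilde O(d(X)/\phi^{O(1)})$.*

The splits are those made by the cut-matching and trimming steps of the recursion in [SW19]. Set
$$\psi=\frac{\delta}{8\log_2N},\quad \phi=\frac\psi\lambda,\quad J=\Big\lceil\frac{2\ln N}\psi\Big\rceil,\quad \theta=\frac{2J}\psi,\quad \nu=\frac\phi{2\theta},\quad \phi_0=\frac\phi{6\theta}.$$

**State.** To *rebuild* a set means to apply Lemma A.1, kill the edges that it cuts, and make its parts new clusters. We begin by rebuilding $V$.

Let $c_v\le d_v$ count the edges at $v$ that have been killed since the last rebuild involving $v$. Let $L$ be the Laplacian of the live graph with unit conductances. Using pushes with $(\Gamma,\mu,\tau)$ replaced by $(1,\nu,\phi/8)$, maintain $h$ and
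$$r=c-(L+\nu D)h .$$
A rebuild resets $c$, $h$ and $r$ to zero on the rebuilt set.

After settling, (3) and Lemma 4.2 give $-\theta/4\le h_v\le2/\nu$. For a subset $S$ of a cluster, summing the definition of $r$ gives
$$c(S)=r(S)+\nu\sum_{v\in S}d_vh_v+\operatorname{out}(S),\qquad \operatorname{out}(S)=\sum_{\substack{uv\text{ live}\\u\in S,\ v\notin S}}(h_u-h_v). \tag{4}$$

**Certificate.** Suppose that $r$ is settled and $h\le\theta$ on a cluster $X$. Let $S\subset X$ have $d(S)\le d(X)/2$, and let $a$ be the number of live edges leaving $S$.

At its last rebuild, $X$ was contained in a $\phi$-expander, so $a+c(S)\ge\phi\,d(S)$. On the other hand, (4) gives
$$c(S)\le\tfrac58\phi\,d(S)+\tfrac54\theta a .$$
Since $\theta\ge1$, these imply $a\ge\phi_0d(S)$. So $X$ is a $\phi_0$-expander.

**Repair.** Suppose instead that, after settling, $h_v>\theta$ for some $v\in X$. For $0\le j\le J$, let
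$$S_j=\{u\in X:h_u\ge\theta-j/\psi\}.$$
These sets are nonempty, and $h\ge\theta/2$ on each of them. Every term of $\operatorname{out}(S_j)$ is positive, and (4) gives
$$d(S_j)\ge c(S_j)\ge\operatorname{out}(S_j)+\tfrac18\phi\,d(S_j). \tag{5}$$

Since $(1+\psi)^J\ge N$, some $j<J$ satisfies $d(S_{j+1})\le(1+\psi)d(S_j)$. Let $S=S_j$ for the first such $j$. At most $\psi\,d(S)$ live edges join $S$ to $S_{j+1}\setminus S$. Every other live edge leaving $S$ contributes more than $1/\psi$ to $\operatorname{out}(S)$, so by (5) there are at most $\psi\,d(S)$ of these as well.

If $d(S)\le d(X)/2$, kill the edges leaving $S$, rebuild $S$, and keep $X\setminus S$ as a cluster. Otherwise rebuild all of $X$. Settle again, and repeat until $h\le\theta$ everywhere.

**Edges killed.** Every split is $2\psi$-sparse. Clusters are only refined, so a vertex lies on the lighter side at most $\log_2N$ times. The structure therefore kills at most $2\psi N\log_2N=\delta N/4$ edges.

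**Running time.** Keep the values of $h$ in a heap for each cluster. Then $S$ is found in time $\widetilde O_\epsilon(d(S))$.

By (5), the set rebuilt in a repair has weight at most $2d(S)\le16c(S)/\phi$, and the repair resets $c(S)$ to zero. Over the whole run, the counters receive at most $2|E(H)|\le N$ increments. So all repairs together rebuild weight at most $16N/\phi$.

Killing an edge changes $r$ by $O(1/\nu)$ in $\ell_1$ norm, and resets do not increase $\|r\|_1$. The argument of Lemma 4.2 therefore bounds the cost of all pushes by $\widetilde O_\epsilon(N)$.

Each rebuild uses fresh randomness, and everything else is deterministic. The guarantees thus hold for adaptive updates. ∎

### A.2 Proof of Lemma 4.4

For each vertex $u$ we store a sparse approximation $\gamma_u$ to $K^{-1}\mathbf 1_u$. To *refresh* $u$, start a separate push computation with $h=0$ and $r=q\mathbf 1_u$, settle, and put $\gamma_u=h/q$. By Lemma 4.2, the error at that moment is at most $\tau/(\mu q)$. For $e=(u,v)$, define
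$$\widetilde R(e)=\gamma_u(u)-\gamma_u(v)+\gamma_v(v)-\gamma_v(u).$$
Since $q\le d_u$, a refresh takes time $\widetilde O_\epsilon(d_u)$, including the updates to the incident estimates. Initially we refresh every vertex.

**When to refresh.** Maintain one further residual $r\ge0$, initially zero. Whenever the conductance of an edge changes, add $2\Gamma$ to $r$ at both endpoints and settle using the current conductances. Then refresh every vertex that was pushed.

There are at most $\Gamma N$ changes. By Lemma 4.2, the sum of $d_v$ over these pushes is $\widetilde O_\epsilon(N)$, which bounds the total time.

**Accuracy.** Fix $u$. Let $K_0$ and $x^0$ be the matrix and conductances at its last refresh, and let $K_1$ be the current matrix. Let $c_v$ count the edges at $v$ whose conductance has changed between these two moments. Let $h_v\ge0$ be the total size of the pushes at $v$ for the residual $r$ in this period, and put $\bar h=\min(h,1)$. Since $u$ has not been refreshed again, $\bar h_u=0$. We claim that
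$$K_0\bar h\ge\mu c-\tau d. \tag{6}$$

If $h_v\ge1$, then $\bar h$ attains its maximum at $v$. Hence $(K_0\bar h)_v\ge\mu d_v\ge\mu c_v$.

If $h_v<1$, consider the changes to $r_v$ during the period.

- It received at least $2\Gamma c_v$ directly.
- It received $x^0_eh_{v'}$ along each unchanged edge $e=vv'$.
- It lost at most $(K_0)_{vv}h_v$, because conductances only decrease.

Since $r_v$ started nonnegative and is now at most $\tau d_v$,
$$\tau d_v\ge2\Gamma c_v+\sum_{e=vv'\text{ unchanged}}x^0_eh_{v'}-(K_0)_{vv}h_v\ge\Gamma c_v-(K_0\bar h)_v .$$
The last step uses $h\ge\bar h$, $h_v=\bar h_v$, and $x_e^0\bar h_{v'}\le\Gamma$ on each changed edge. This proves (6).

Multiply (6) by $K_0^{-1}\ge0$ and read off coordinate $u$. By (3), this gives $(K_0^{-1}c)_u\le\tau/\mu^2$.

Now $K_1^{-1}-K_0^{-1}=K_0^{-1}(K_0-K_1)K_1^{-1}$, and $K_0-K_1$ is a sum of terms $\Delta_e\chi_e\chi_e^\top$ over the changed edges, with $0\le\Delta_e\le\Gamma$. Using (3) again, for every $v$,
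$$\big|(K_1^{-1}-K_0^{-1})_{uv}\big|\le\Gamma\,(K_0^{-1}c)_u\cdot\frac1{\mu q}\le\frac{\Gamma\tau}{\mu^3q}.$$

Adding the error of the last refresh, every entry of $\gamma_u$ is within $2\Gamma\tau/(\mu^3q)$ of its current true value. Therefore
$$|\widetilde R(e)-R(e)|\le\frac{8\Gamma\tau}{\mu^3q}=\frac\delta{\Gamma q}.\qquad∎$$
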